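# Random Feature Maps for Every Itemset Kernel and the Price of Positive Definiteness

Claude

*Autonomous unpublished manuscript*

## Abstract

An itemset kernel sums over a prescribed family of feature combinations. Its known general random feature map only needs to evaluate the kernel, but may require $2^{\Omega(m)}$ features for combinations of size $m$. We show that every itemset kernel on $\mathbb R^d$ has a data-oblivious feature map with normalized error $\varepsilon$, failure probability $\delta$, and dimension $O(\varepsilon^{-2}\log(1/\delta))$. The map uses $\mathrm{poly}(d)\exp(O(\varepsilon^{-1/2}\log^{3/2}m))\log(1/\delta)$ real operations and approximate kernel evaluations, so it also applies to #P-hard kernels such as the permanent. We then prove that the exponent $\varepsilon^{-1/2}$ is optimal for black-box maps that use approximate evaluations. If $m\ge\varepsilon^{-31}$ and $\delta\le\varepsilon$, every such map needs either $\exp(\Omega(\varepsilon^{-1/2}))$ evaluations or evaluations of precision $\exp(-\Omega(\varepsilon^{-1/2}))$, whatever its dimension. The obstacle is positive definiteness: if half of the features enter the inner product with a minus sign, the exponential factor drops to $\exp(O(\log^2m\,\log^2(m/\varepsilon)))$.

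## 1 Introduction

Random feature maps replace a kernel machine with a linear model. One draws a map $Z:\mathbb R^d\to\mathbb R^D$ without looking at the data, so that $\langle Z(x),Z(y)\rangle\approx K(x,y)$. Most constructions depend on a particular formula for the kernel, such as a Fourier transform (Rahimi and Recht 2008), a power series (Kar and Karnick 2012), or a tensor product (Pham and Pagh 2013).

Atarashi, Maji, and Oyama (2019) found a construction that needs no such formula. For a family $\mathcal S\subseteq2^{[d]}$, they defined the *itemset kernel*
$$K_{\mathcal S}(x,y)=\sum_{V\in\mathcal S}x_Vy_V,\qquad x_V=\prod_{j\in V}x_j .$$
Their *random kernel* (RK) map has features $K_{\mathcal S}(x,\omega)$ for random sign vectors $\omega$. It turns any procedure for evaluating the kernel into an unbiased feature map.

The RK map can, however, be exponentially inefficient. Take $\mathcal S=2^{[m]}$ and $x=(1,\dots,1)$. Each feature then vanishes with probability $1-2^{-m}$, so about $2^m$ features are needed just to obtain $Z(x)\ne0$. This raises a basic question: does the ability to evaluate an itemset kernel suffice to build a good feature map for it, and at what cost?

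**Our contributions.** We measure error relative to $\sqrt{K(x,x)K(y,y)}$ and allow the kernel evaluations to be approximate.

- We give a feature map for every itemset kernel. Its dimension is that of a Johnson–Lindenstrauss (JL) projection, and for fixed $\varepsilon$ its cost is quasi-polynomial in $m$ (Theorem 1).
- With an indefinite inner product, we make the cost quasi-polynomial in both $m$ and $1/\varepsilon$ (Theorem 2).
- With the ordinary inner product, we prove that every black-box map has cost $\exp(\Omega(\varepsilon^{-1/2}))$ when $m\ge\varepsilon^{-31}$ and the failure probability is at most $\varepsilon$ (Theorem 3). Cost here means the number of evaluations divided by their precision.

For $d=m=\lceil\varepsilon^{-31}\rceil$ and failure probability $\varepsilon$, the optimal cost is therefore $\exp(\tilde\Theta(\varepsilon^{-1/2}))$, while indefinite features cost only $\exp(O(\log^4(1/\varepsilon)))$. The two upper bounds also hold for exact evaluations. The lower bound does not address exact evaluations.

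## 2 Background and Related Work

### 2.1 Itemset Kernels and Black-Box Feature Maps

A family $\mathcal S$ has *order* $m$, where $2\le m\le d$, if all its members have size at most $m$. The family of all $m$-sets gives the ANOVA kernel, and $2^{[d]}$ gives the all-subsets kernel (Blondel et al. 2016). The perfect matchings of a bipartite graph give a permanent. We write $K=K_{\mathcal S}$.

For $0<\tau\le1/2$, a *$\tau$-oracle* is any function $\hat K$ with
$$|\hat K(x,y)-K(x,y)|\le\tau K(|x|,|y|),\tag{1}$$
where absolute values are taken coordinatewise. On the diagonal, this is relative error $\tau$.

A *black-box feature map* is an algorithm that receives $d$, $m$, one vector $x$, access to a $\tau$-oracle, and a random source shared by all inputs. It sees neither $\mathcal S$ nor other data. For $\varepsilon,\delta\in(0,1/2]$, it is *$(\varepsilon,\delta)$-accurate* if
$$\Pr\Big[\,|\langle Z(x),Z(y)\rangle-K(x,y)|>\varepsilon\sqrt{K(x,x)K(y,y)}\,\Big]\le\delta\tag{2}$$
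for every family of order $m$, every $\tau$-oracle, and all $x,y$.

If it makes at most $N\ge1$ oracle calls per input, including any preprocessing, its *cost* is $N/\tau$. This reflects the $\mathrm{poly}(1/\tau)$ running time of approximate counting algorithms. Time is measured in real operations and oracle calls. Shared random variables are drawn on first use and stored.

### 2.2 Random Feature Maps for Feature Combinations

The error bound of Atarashi, Maji, and Oyama (2019) for general $\mathcal S$ assumes $\|x\|_1\le R$ and asks for a number of features proportional to $e^{4R}$. For polynomial kernels, Ahle et al. (2020) removed the exponential dependence on the degree by composing linear sketches along a binary tree. We also use a binary tree, but an arbitrary family has no tensor factorization to which those sketches could be applied.

On the negative side, Balcan, Blum, and Vempala (2006) showed that an arbitrary black-box kernel cannot be efficiently converted into useful features without access to data. Theorem 1 shows that itemset kernels behave differently. Meyer, Swartworth, and Woodruff (2025) proved exponential lower bounds for well-conditioned Kronecker measurements of general tensors. Our lower bound concerns a different task and allows arbitrary adaptive, nonlinear algorithms.

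### 2.3 Coordinated Sampling

Bessa et al. (2023) and Daliri et al. (2024) estimate inner products by sampling coordinates with shared randomness, in proportion to their squared values. This is the closest precedent for one step of our algorithm. Their methods read every nonzero coordinate, of which there may be $|\mathcal S|$ here, and their estimators are not inner products of the sketches.

We borrow several other tools:

- the reduction from sampling to counting (Jerrum, Valiant, and Vazirani 1986);
- Poisson processes as shared randomness (Li and El Gamal 2018);
- smooth windows and Hellinger affinity as a way to make losses quadratic (Raz 2011; Kindler et al. 2008; Barak et al. 2008);
- randomly shifted rounding as a way to make two runs agree (Impagliazzo et al. 2022).

## 3 Random Feature Map for Every Itemset Kernel

**Theorem 1.** *There is an $(\varepsilon,\delta)$-accurate black-box feature map with $\tau=\Theta(\varepsilon^2/m)$, dimension $D=O(\varepsilon^{-2}\log(1/\delta))$, and running time*
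$$\mathrm{poly}(d)\,\exp\!\big(O(\varepsilon^{-1/2}\log^{3/2}m)\big)\log(1/\delta).$$
*It queries only the diagonal of the kernel, and different inputs may use different $\tau$-oracles.*

For fixed $\varepsilon$ and $\delta$, the time is polynomial in $d$ up to order $m=\exp(O(\log^{2/3}d))$. For the RK map, this holds in the worst case only up to $m=O(\log d)$.

We first describe the feature vector by conditional probabilities, then replace it with a sparse random vector, and finally compress that vector. It suffices to obtain error $O(\varepsilon)$ and failure probability $O(\delta)$. We round $m$ up to $2^L$. If $K(x,x)=0$, which the oracle reveals, we output $Z(x)=0$.

### 3.1 From Kernel Evaluations to Conditional Probabilities

Encode an itemset as a word $a\in([d]\cup\{\bot\})^m$ by listing its elements in increasing order and padding with $\bot$. Let $p_x$ give probability $x_V^2/K(x,x)$ to the word of each $V\in\mathcal S$. Let $s_x(a)\in\{\pm1\}$ be the product of the signs of $x_j$ over the letters $j\ne\bot$ of $a$, with $\mathrm{sign}(0)=1$. Then
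$$\frac{K(x,y)}{\sqrt{K(x,x)K(y,y)}}=\sum_as_x(a)s_y(a)\sqrt{p_x(a)p_y(a)}.\tag{3}$$

**Lemma 1.** *The input $x$ and the oracle determine a distribution $p$ on words with $\|p-p_x\|_1\le4m\tau$. Its next-letter distribution after any prefix can be computed with $d+1$ oracle calls.*

*Proof.* Let $W(\eta)$ be the sum of $x_V^2$ over the $V\in\mathcal S$ whose word begins with the nonempty prefix $\eta$. For an ill-formed prefix, put $\hat W(\eta)=0$. Otherwise, let $A$ be its set of letters in $[d]$, and let $j$ be its last letter, with $j=d$ if that letter is $\bot$. Then $W(\eta)$ sums over the sets with $V\cap[j]=A$.

Let $T=\lceil2(d+1)^m/\tau\rceil$. Form $z$ from $x$ by multiplying the coordinates in $A$ by $T$ and setting those in $[j]\setminus A$ to zero. Then
$$0\le T^{-2|A|}K(z,z)-W(\eta)\le T^{-2}K(x,x).$$
Hence $\hat W(\eta)=T^{-2|A|}\hat K(z,z)$ satisfies $|\hat W-W|\le\tau W+2T^{-2}K(x,x)$. Summing over all nonempty prefixes gives $\sum_\eta|\hat W(\eta)-W(\eta)|\le2m\tau K(x,x)$.

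Define $p(c\mid\eta)\propto\hat W(\eta c)$, choosing any fixed distribution if all these values vanish. Nonnegative nonzero vectors satisfy
$$\Big\|\frac b{\|b\|_1}-\frac{b'}{\|b'\|_1}\Big\|_1\le\frac{2\|b-b'\|_1}{\|b\|_1},$$
and the right side equals the trivial bound $2$ when $b'=0$. Replacing the conditionals one position at a time therefore gives
$$\|p-p_x\|_1\le\sum_\eta p_x(\eta)\,\|p(\cdot\mid\eta)-p_x(\cdot\mid\eta)\|_1\le4m\tau.\qquad\square$$

From now on, $p$ and $q$ are the distributions obtained from $x$ and $y$. Since $\|\sqrt p-\sqrt{p_x}\|_2^2\le\|p-p_x\|_1$, the quantity
$$\kappa^*=\sum_as_x(a)s_y(a)\sqrt{p(a)q(a)}$$
is within $O(\varepsilon)$ of (3).

### 3.2 The Sparse Map

A *block of level $\ell$* is a dyadic interval of $2^\ell$ positions in $[m]$. We build words from left to right. Whenever a block $B$ is completed, we append a real *mark* $h_B$, taking smaller blocks first. A sequence of letters and marks in this order is a *history*.

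Each history $\eta$ that awaits a mark has its own independent Poisson process $\Pi_\eta$ on $\mathbb R$, of intensity $e^h\,dh$. Its points are the available marks. They are the logarithms of the arrival times of a unit-rate process, so they can be listed in increasing order and named by their ranks. This defines a countable random tree of histories, shared by all inputs.

Fix a probability density $G\le1$ on $\mathbb R$ and a cutoff $R\ge1$.

> **Algorithm 1** $\mathrm{Grow}(\ell,\eta)$
>
> **Input:** a level $\ell$, a history $\eta$, and the conditionals of $p$, which ignore marks.
>
> 1. If $\ell=0$, let $\mathcal C=\{(\eta c,\,p(c\mid\eta)):p(c\mid\eta)>0\}$.
> 2. If $\ell>0$, let $\mathcal C$ consist of all $(\eta'',t't'')$ with $(\eta',t')\in\mathrm{Grow}(\ell-1,\eta)$ and $(\eta'',t'')\in\mathrm{Grow}(\ell-1,\eta')$.
>
> **Output:** all pairs $(\eta'h,\;e^{-u}G(u))$ such that $(\eta',t)\in\mathcal C$, $h\in\Pi_{\eta'}$, and $u=h-\log t$ satisfies $|u|\le R$ and $G(u)>0$.

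The second entry of a pair is its *weight*. Let $v_p(\eta)$ be the square root of the weight of $\eta$ in $\mathrm{Grow}(L,\emptyset)$, or zero if $\eta$ is absent.

**Lemma 2.** *We have $\mathbb E\|v_p\|^2\le1$ and $\mathbb E\|v_p\|^4\le e^{O(RL)}$. The expected running time is $\mathrm{poly}(d)e^{O(RL)}$.*

*Proof.* A candidate in $\mathcal C$ of weight $t$ inspects $te^R$ Poisson points in expectation. By Campbell's formula, the total weight it produces has mean at most $\int e^he^{-u}G(u)\,dh=t$. Its variance is at most $te^R$, since each output weight is at most $e^R$.

The second-half calls in step 2 use processes that are independent of one another and of the first-half call. By induction, both the candidates and the output of every call have expected total weight at most $1$. Each call therefore returns at most $e^R$ pairs in expectation and makes at most $1+e^R$ recursive calls in expectation. This gives the time bound.

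Let $\mu_\ell$ be the largest second moment of the total output weight at level $\ell$. Conditioning on the first-half call bounds the second moment of the total candidate weight by
$$\mathbb E\Big(\sum t'\Big)^2+\mu_{\ell-1}\,\mathbb E\sum t'^2\le(1+e^R)\mu_{\ell-1}.$$
Thus $\mu_\ell\le(1+e^R)\mu_{\ell-1}+e^R$, and $\mu_0\le1+e^R$. $\square$

We next compute correlations. A complete history $\eta=(a,(h_B)_B)$ determines a candidate weight $t_B$ and a value $u_B=h_B-\log t_B$ for every block. Primes denote the same quantities for $q$. Define
$$P_\ell=p(a)\prod_{\mathrm{level}(B)<\ell}G(u_B),\qquad Q_\ell=q(a)\prod_{\mathrm{level}(B)<\ell}G(u'_B),$$
where a product is zero as soon as one of its factors is zero. Since $t_B$ depends only on letters and marks of lower level, these are probability densities. Integrals below sum over words and use Lebesgue measure for marks. Write $P=P_{L+1}$ and $Q=Q_{L+1}$.

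Induction on the level gives
$$t_B=p(a_B\mid a_{<B})\prod_{B'\subsetneq B}e^{-h_{B'}}G(u_{B'}).\tag{4}$$
In particular, a returned history has weight $P(\eta)\prod_Be^{-h_B}$. Applying Campbell's formula to each mark in turn cancels the exponentials. For bounded $\varphi$, we get
$$\mathbb E\sum_\eta v_p(\eta)v_q(\eta)\varphi(\eta)=\int\sqrt{PQ}\;\varphi\;\mathbf 1\{|u_B|,|u'_B|\le R\text{ for all }B\}.\tag{5}$$

Put $\Delta_B=\log(t_B/t'_B)=u'_B-u_B$. The next lemma controls all the shifts of one level together, regardless of the number of blocks.

**Lemma 3.** *For $0\le\ell\le L$,*
$$\int_{P_\ell Q_\ell>0}\sqrt{P_\ell Q_\ell}\prod_{\mathrm{level}(B)=\ell}\cosh(\Delta_B/2)\le1.$$

*Proof.* Factor $P_\ell=\prod_BP_B$ over the blocks of level $\ell$. Here $P_B$ is the conditional density of the letters and lower marks in $B$, given the earlier blocks. Factor $Q_\ell$ in the same way, choosing arbitrary conditionals after null histories.

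By (4), $P_B/Q_B=e^{\Delta_B}$. The integrand is therefore $\prod_B(P_B+Q_B)/2$. This is again a product of conditional densities, so its integral is at most $1$. $\square$

**Lemma 4.** *Let $R=\pi\sqrt{(L+1)/\varepsilon}$. Let $G(u)=R^{-1}\cos^2(\pi u/(2R))$ on $[-R,R]$, and let $G=0$ elsewhere. Then*
$$|\mathbb E\langle s_xv_p,s_yv_q\rangle-\kappa^*|\le\varepsilon .$$

*Proof.* The function $\chi=\sqrt G$ has $\|\chi\|_2=1$ and $\|\chi'\|_2=\pi/(2R)$. Hence $\kappa(\Delta)=\int\chi(u)\chi(u+\Delta)\,du$ lies in $[0,1]$ and satisfies
$$1-\kappa(\Delta)=\tfrac12\|\chi-\chi(\cdot+\Delta)\|_2^2\le\frac{\pi^2\Delta^2}{8R^2}.$$

Let $A_\ell=\int\sqrt{P_\ell Q_\ell}$. Integrating out the marks of level $\ell$ gives
$$A_\ell-A_{\ell+1}=\int\sqrt{P_\ell Q_\ell}\Big(1-\prod_B\kappa(\Delta_B)\Big)\le\frac{\pi^2}{R^2}\int\sqrt{P_\ell Q_\ell}\sum_B\frac{\Delta_B^2}8\le\frac{\pi^2}{R^2}.$$
The last step uses Lemma 3 and $\prod_B\cosh(\Delta_B/2)\ge\sum_B\Delta_B^2/8$. Thus $A_0-A_{L+1}\le\varepsilon$.

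For each word $a$, Cauchy–Schwarz gives $\int\sqrt{PQ}\,dh\le\sqrt{p(a)q(a)}$. These nonnegative deficits sum to $A_0-A_{L+1}$, so any signed sum of them has absolute value at most $\varepsilon$. Now apply (5), in which the cutoff has no effect. $\square$

### 3.3 Compression

**Lemma 5.** *Suppose that finitely supported random vectors $b$ and $b'$ are computed separately from $x$ and $y$ with shared randomness. Suppose that their expected squared norms are $O(1)$, and that their expected running times and fourth moments are at most $M\ge1$.*

*Then vectors of dimension $O(\varepsilon^{-2}\log(1/\delta))$ can be computed separately from $x$ and $y$ in time $\mathrm{poly}(M/\varepsilon)\log(1/\delta)$, so that their inner product is $\mathbb E\langle b,b'\rangle\pm O(\varepsilon)$ with probability $1-O(\delta)$.*

*Proof.* Replace a vector with zero if its running time or squared norm exceeds $M'=M^2/\varepsilon^2$. By Markov's inequality, this happens to at least one of $b,b'$ with probability at most $4M/M'$. By Cauchy–Schwarz, the expected inner product changes by at most $\sqrt{M\cdot4M/M'}=2\varepsilon$.

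Concatenate $N_0=O(M'^2\varepsilon^{-2}\log(1/\delta))$ independent copies, scaled by $N_0^{-1/2}$. By Hoeffding's inequality, the inner product and both squared norms are within $\varepsilon$ of their means with probability $1-O(\delta)$.

Finally, apply a shared matrix with $D=O(\varepsilon^{-2}\log(1/\delta))$ rows and independent entries $\pm D^{-1/2}$. With probability $1-\delta$, it preserves the inner product of two fixed vectors up to $\varepsilon$ times the product of their norms (Achlioptas 2003). Only columns in the supports are needed. $\square$

*Proof of Theorem 1.* Apply Lemma 5 to $s_xv_p$ and $s_yv_q$, and multiply the output for $x$ by $\sqrt{\hat K(x,x)}$. Accuracy follows from (3) and Lemmas 1 and 4. The running time follows from Lemma 2, since $RL=O(\varepsilon^{-1/2}\log^{3/2}m)$. $\square$

## 4 Quasi-Polynomial Time Indefinite Feature Map

The bias in Lemma 4 decreases only as $R^{-2}$, while the work grows exponentially in $R$. An indefinite inner product (Ong et al. 2004) lets us correct the bias.

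**Theorem 2.** *Let $J=\mathrm{diag}(I_{D/2},-I_{D/2})$. There is a black-box map that satisfies (2) with $\langle Z(x),JZ(y)\rangle$ in place of $\langle Z(x),Z(y)\rangle$ and runs in time*
$$\mathrm{poly}(d)\,\exp\!\big(O(\log^2m\,\log^2(m/\varepsilon))\big)\log(1/\delta).$$
*Its dimension and oracle requirements are as in Theorem 1.*

*Proof.* Put
$$\Lambda=10\log(m/\varepsilon),\qquad w=2(L+1)\Lambda^{3/2},\qquad R=2w\sqrt\Lambda,$$
and let $G$ be the $\mathcal N(0,w^2)$ density. The run on $x$ knows $\alpha=\sum_B\log G(u_B)$ for each history it returns. The run on $y$ likewise knows $\alpha'=\sum_B\log G(u'_B)$. Define vectors indexed by a history and an integer:
$$b^{\rm L}_x(\eta,j)=s_x(a)v_p(\eta)\,e^{(\alpha-j)/2}\,\mathbf 1\{j=\lfloor\alpha\rfloor\},$$
$$b^{\rm R}_y(\eta,j)=s_y(a)v_q(\eta)\,e^{(j-\alpha')/2}\,\mathbf 1\{|j-\lfloor\alpha'\rfloor|\le1\}.$$
Their norms are $O(\|v_p\|)$ and $O(\|v_q\|)$.

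Consider the measure
$$H=\sqrt{PQ}\,e^{(\alpha-\alpha')/2}=\sqrt{p(a)q(a)}\prod_BG(u_B).$$
It has mass at most $1$, and $\int s_xs_y\,H=\kappa^*$. By (5), $\mathbb E\langle b^{\rm L}_x,b^{\rm R}_y\rangle$ is the same integral, restricted to histories that pass both cutoffs and have $|\lfloor\alpha\rfloor-\lfloor\alpha'\rfloor|\le1$. We show that the excluded mass is at most $\varepsilon$.

Write $\alpha-\alpha'=\sum_\ell X_\ell$, where
$$X_\ell=\sum_{\mathrm{level}(B)=\ell}\Big(\frac{u_B\Delta_B}{w^2}+\frac{\Delta_B^2}{2w^2}\Big).$$
Let $\Delta^{(\ell)}$ be the vector of shifts at level $\ell$. Call this level *good* if $\|\Delta^{(\ell)}\|_2\le\Lambda$, $|X_\ell|\le1/(L+1)$, and all its blocks have $|u_B|\le w\sqrt\Lambda$. A history with all levels good is not excluded.

The marginal of $H$ on the word and the marks below level $\ell$ is $\sqrt{P_\ell Q_\ell}\exp(\frac12\sum_{j<\ell}X_j)$. If the lower levels are good, this is at most $\sqrt e\sqrt{P_\ell Q_\ell}$. Convexity of $s\mapsto\cosh\sqrt s$ gives $\cosh r\cosh r'\ge\cosh\sqrt{r^2+r'^2}$. By Lemma 3, the histories with good lower levels and $\|\Delta^{(\ell)}\|_2>\Lambda$ therefore have mass at most
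$$\sqrt e/\cosh(\Lambda/2)\le4e^{-\Lambda/2}.$$

Under $H$, given the word and the lower marks, the $u_B$ of level $\ell$ are independent $\mathcal N(0,w^2)$ variables. Suppose that $\|\Delta^{(\ell)}\|_2\le\Lambda$. Then $X_\ell$ has mean in $[0,\frac1{2(L+1)}]$ and standard deviation at most $\Lambda/w$. Gaussian tail bounds show that the other two conditions fail with probability at most $(2+2m)e^{-\Lambda/2}$. The total excluded mass is thus at most $(L+1)(2m+6)e^{-\Lambda/2}\le\varepsilon$.

Lemmas 1, 2, and 5, with the scaling by $\sqrt{\hat K(x,x)}$, now give maps $Z^{\rm L},Z^{\rm R}$ for which $\langle Z^{\rm L}(x),Z^{\rm R}(y)\rangle$ has the required accuracy. The time bound follows from $RL=O(L^2\Lambda^2)$. Finally, put $Z=\frac12(Z^{\rm L}+Z^{\rm R},\,Z^{\rm L}-Z^{\rm R})$. Then
$$\langle Z(x),JZ(y)\rangle=\tfrac12\langle Z^{\rm L}(x),Z^{\rm R}(y)\rangle+\tfrac12\langle Z^{\rm L}(y),Z^{\rm R}(x)\rangle.\qquad\square$$

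## 5 Lower Bound for Positive Definite Feature Maps

**Theorem 3.** *There are constants $c,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $d\ge m\ge\varepsilon^{-31}$. Every $(\varepsilon,\varepsilon)$-accurate black-box feature map that makes at most $N$ calls to a $\tau$-oracle satisfies*
$$N/\tau\ge\exp(c\,\varepsilon^{-1/2}).$$
*Its dimension and its other computations may be arbitrarily large.*

We build a tree of inputs in which each normalized feature vector is nearly half the sum of its four children. An accurate map must respect these relations up to $O(\sqrt\varepsilon)$ in norm. We arrange that a run at a node cannot detect the part of the family outside that node's subtree. This forces the output at the root to correlate with all leaves jointly, through $\Theta(\varepsilon^{-1/2})$ levels. A run with few queries cannot achieve such a correlation.

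Notation in this section is independent of Sections 3 and 4.

### 5.1 The Hard Family

Let $k=\lfloor c_0\varepsilon^{-1/2}\rfloor$ for a small constant $c_0$, and set
$$n=k^{62},\quad\beta=k^{-22},\quad\gamma=k^{-33},\quad\sigma=\beta\sqrt n=k^9,\quad\Gamma=k^{20}.$$
We take $\varepsilon_0$ small enough that $k$ is large, and we may assume $N/\tau\le2^k$. A quantity is *negligible* if it is at most $e^{-\Omega(k^2)}$. It remains so after multiplication by $e^{O(k)}$. We write $\simeq$ for equality up to a negligible relative error.

We use $2n\le d$ features, indexed by $[n]\times\{\pm1\}$. A point $V\in\{\pm1\}^n$ stands for the itemset $\{(i,V_i):i\in[n]\}$. For $t\in[-1,1]^n$, let $\nu_t$ be the product distribution on $\{\pm1\}^n$ with mean $t$.

**Names.** Take a complete $4$-ary tree of height $k$, with leaves at height $0$. Each node $v$ receives a name $g_v\in\{0,\pm1\}^n$, independently across coordinates.

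- A coordinate of the root's name is a uniform sign with probability $1/(k+1)$, and is zero otherwise.
- At a node $v$ of height $h\ge1$, draw two independent increments $\xi,\xi'$. They vanish where $g_v\ne0$. Every other coordinate is a uniform sign with probability $1/h$, and is zero otherwise. The four children are named $g_v\pm\xi$ and $g_v\pm\xi'$. They form two *twin pairs*.

Leaf names lie in $\{\pm1\}^n$. Every name is the average of the leaf names below it, and these leaf names all agree with it on its support.

Counting the root's name as an increment, a path to a leaf has $k+1$ increments. In each coordinate, exactly one of them is nonzero, and its position is uniform. A node $v$ of height $h$ is thus named by a sum of $j=k+1-h$ exchangeable increments.

Suppose that a leaf $\ell'$ is not below $v$ and shares the first $i$ increments with it, where $1\le i<j$. Given the path to $v$, the mean of $g_{\ell'}$ is the sum of these $i$ increments, minus the next increment if the paths separate at twins. Given $g_v$, each increment has mean $g_v/j$. Hence
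$$\mathbb E[g_{\ell'}\mid g_v]=\lambda g_v,\qquad0\le\lambda\le1-\frac1j\le1-\frac1{2k}.\tag{6}$$
The coordinates of $g_{\ell'}$ are conditionally independent. For each $t$, Hoeffding's inequality shows that
$$\langle t,g_{\ell'}\rangle\le\lambda\langle t,g_v\rangle+k\|t\|_2\tag{7}$$
holds with conditional probability at least $1-e^{-k^2/2}$.

**Itemsets.** For each leaf $\ell$, put
$$w_\ell(V)=\prod_i(1+\beta g_{\ell,i}V_i),\qquad f_\ell=\min(1,e^{-\Gamma}w_\ell).$$
Also put $f_0=e^{k^5-\Gamma}$. Given the names, draw independent sets $S_0$ and $S_\ell$. They contain each $V$ independently, with probabilities $f_0$ and $f_\ell(V)$ respectively. Define
$$\mathcal S=S_0\cup\bigcup_\ell S_\ell,\qquad\mathcal S^v=S_0\cup\bigcup_{\ell\text{ below }v}S_\ell .$$
A leaf counts as being below itself.

Since $\beta^3n=o(1)$,
$$\mathbb E_{\nu_t}w_\ell=\exp\big(\beta\langle t,g_\ell\rangle-\beta^2\|t\|_2^2/2+o(1)\big).\tag{8}$$
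A coordinatewise calculation gives $\mathbb E_{\nu_t}w_\ell^2/\mathbb E_{\nu_t}w_\ell\le\exp(\beta\langle t,g_\ell\rangle+2\sigma^2)$. Together with $\min(1,X)\ge X-X^2$, this shows that
$$\mathbb E_{\nu_t}f_\ell\simeq e^{-\Gamma}\,\mathbb E_{\nu_t}w_\ell\qquad\text{if }\ \beta\langle t,g_\ell\rangle\le\Gamma-3\sigma^2.\tag{9}$$

**Inputs.** The input $x_v$ has coordinate $\sqrt{(1+\gamma g_{v,i}s)/2}$ at $(i,s)$. Its feature vector is $(\sqrt{\nu_{\gamma g_v}(V)})_{V\in\mathcal S}$. Let $\psi_v$ be this vector, normalized to unit length.

**Lemma 6.** *Except with negligible probability, every internal node $v$ satisfies*
$$\Big\|\psi_v-\tfrac12\sum_{u\text{ child of }v}\psi_u\Big\|=O(k^{-2}),$$
*and distinct leaves satisfy $|\langle\psi_\ell,\psi_{\ell'}\rangle|=O(k^{-2})$.*

*Proof.* All statements in this proof hold outside events of negligible probability. Fix $v$ of height $h$, and write $\nu=\nu_{\gamma g_v}$.

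Hoeffding's inequality gives $\|g_v\|^2\ge jn/(k+1)-k\sqrt n\ge n/(2k)$. With (6) and (7), it follows that $\langle g_v,g_{\ell'}\rangle\le\|g_v\|^2-n/(2k)$ for leaves $\ell'$ not below $v$.

Every leaf $\ell$ below $v$ has $\mathbb E_\nu w_\ell=W:=(1+\beta\gamma)^{\|g_v\|^2}$. Since $\beta\gamma n=k^7$, both $e^{k^5}$ and $\mathbb E_\nu w_{\ell'}$ are negligible multiples of $W$.

Let $\tilde\nu$ be $\nu$, the uniform distribution, or the distribution proportional to $\sqrt\nu$. Each is a product distribution whose coordinate means have absolute value at most $\gamma$. So (9) applies, and $\mathbb E_{\tilde\nu}f_\ell\ge e^{-2\Gamma}$ for every leaf. Given the names, the variance of $\tilde\nu(S_\ell)$ is at most $\max\tilde\nu\le(2/3)^n$. Chebyshev's inequality gives
$$\tilde\nu(S_\ell)\simeq e^{-\Gamma}\mathbb E_{\tilde\nu}w_\ell,$$
and likewise $\tilde\nu(S_0)\simeq f_0$. In particular, $\nu(\mathcal S)\le4^he^{-\Gamma}W$ up to a negligible relative error.

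Let $e_\ell$ be the normalized indicator vector of $S_\ell$. Put $Y=2^n\nu$ and $\mu=\nu_{\beta g_\ell}=2^{-n}w_\ell$. For $\ell$ below $v$, the preceding estimates give, up to a negligible relative error,
$$\langle\psi_v,e_\ell\rangle\ge2^{-h}\frac{\mathbb E_\mu\sqrt Y}{\sqrt{\mathbb E_\mu Y}}\ge2^{-h}(1-\gamma^2)^{n/2}.$$
For the second inequality, note that $Y$ is a product of independent factors $Y_i\in[1-\gamma,1+\gamma]$. They satisfy $\mathrm{Var}\sqrt{Y_i}\le\gamma^2/2$ and $\mathbb EY_i\ge1/2$.

For distinct leaves, $\mathbb E|S_\ell\cap S_{\ell'}|\le2^ne^{-2\Gamma+\sigma^2}$, whereas $|S_\ell|\simeq2^ne^{-\Gamma}$. By Markov's inequality, $\langle e_\ell,e_{\ell'}\rangle$ is negligible. Therefore
$$\Big\|\psi_v-2^{-h}\sum_{\ell\text{ below }v}e_\ell\Big\|^2=O(\gamma^2n)=O(k^{-4}),$$
which implies both claims. $\square$

### 5.2 Other Subtrees Are Invisible

Fix a node $v$ and a leaf $\ell'$ not below it. Put
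$$f=\max\Big(f_0,\max_{\ell\text{ below }v}f_\ell\Big),\qquad f'=f_{\ell'}\mathbf 1\{f<1\}.$$
Given the names, $\mathcal S^v$ contains each point independently with probability at least $f$. In particular, $S_{\ell'}\setminus\mathcal S^v\subseteq S_{\ell'}\cap\{f<1\}$. We first compare expectations.

**Lemma 7.** *If $\langle t,g_{\ell'}\rangle\le\lambda\langle t,g_v\rangle+k\|t\|_2+1/\beta$, then $\mathbb E_{\nu_t}f'\le e^{-k^2}\mathbb E_{\nu_t}f$.*

*Proof.* Since $g_v$ is an average of leaf names, some leaf $\ell$ below $v$ has $\langle t,g_\ell\rangle\ge\langle t,g_v\rangle$. Put
$$a=\beta\langle t,g_\ell\rangle,\qquad a'=\beta\langle t,g_{\ell'}\rangle,\qquad b=\beta\|t\|_2\le\sigma.$$
Then $a'\le\lambda a+kb+1$. By (8), $\mathbb E_{\nu_t}f'\le\exp(-\Gamma+a'-b^2/2+1)$. Also, $\log w_\ell(V)=\beta\langle g_\ell,V\rangle-\sigma^2/2+o(1)$, and under $\nu_t$ the variable $\beta\langle g_\ell,V\rangle$ has mean $a$ and variance at most $\sigma^2$.

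*Case 1: $a\le\Gamma-3\sigma^2$.* Let $H=\max(a-b^2/2,k^5)$. By (8) and (9), $\mathbb E_{\nu_t}f\ge e^{-\Gamma+H-1}$. Using $1-\lambda\ge1/(2k)$, we get
$$\begin{aligned}a'-\frac{b^2}2&\le\lambda\Big(a-\frac{b^2}2\Big)+(1-\lambda)k^5+1+kb-(1-\lambda)\Big(\frac{b^2}2+k^5\Big)\\&\le H+1+k^3-\frac{k^4}2 .\end{aligned}$$

*Case 2: $|a-\Gamma|\le3\sigma^2$.* By Chebyshev's inequality, $f_\ell\ge e^{-4\sigma^2}$ with probability at least $1/2$. On the other hand, $\Gamma=k^2\sigma^2$ gives $\mathbb E_{\nu_t}f'\le\exp(-k\sigma^2/2+4\sigma^2)$.

*Case 3: $a\ge\Gamma+3\sigma^2$.* By Hoeffding's inequality, $\nu_t(f_\ell<1)\le e^{-2\sigma^2}$. Hence $\mathbb E_{\nu_t}f'\le e^{-2\sigma^2}$ and $\mathbb E_{\nu_t}f\ge1/2$.

Each case gives the claim for large $k$. $\square$

Expectations alone are not enough, because a query can concentrate on a few itemsets. The next lemma covers such queries too.

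**Lemma 8.** *Let $t$ be determined by the names in the subtree of $v$, the set $\mathcal S^v$, and independent randomness. Except with negligible probability, $\nu_t(\mathcal S\setminus\mathcal S^v)$ is at most a negligible multiple of $\nu_t(\mathcal S^v)$.*

*Proof.* It suffices to treat one leaf $\ell'$ not below $v$. Write $f(A)=\sum_{V\in A}f(V)$.

Every set $A=\{\nu_t\ge s\}$ with $s>0$ is cut from the cube by a halfspace, and there are $2^{O(n^2)}$ such sets. By the Chernoff and union bounds, we may assume that $|\mathcal S^v\cap A|\ge f(A)/2$ for all such sets with $f(A)\ge n^3$, simultaneously for all $t$.

Let $s^*$ be the largest value of $\nu_t$ for which $f(\{\nu_t\ge s^*\})\ge n^3$. Integrating over $s\in(0,s^*]$ gives
$$\nu_t(\mathcal S^v)\ge T/2,\qquad T:=\sum_Vf(V)\min(\nu_t(V),s^*)\ge n^3s^*.\tag{10}$$
Call $V$ *heavy* if $\nu_t(V)>s^*$. The heavy points have total $f$-mass below $n^3$, so there are at most $n^3e^\Gamma\le4^\Gamma$ of them.

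Given $g_v$, the name $g_{\ell'}$ is independent of $t$. We may therefore assume (7). Now condition on all names, on $\mathcal S^v$, and on $t$. The set $S_{\ell'}$ still has inclusion probabilities $f_{\ell'}$.

*Spread queries.* Suppose that $\max\nu_t\le16^{-\Gamma}$. Then $T\ge\mathbb E_{\nu_t}f-4^{-\Gamma}\ge\frac12\mathbb E_{\nu_t}f$. By Lemma 7, the expectation of $\nu_t(S_{\ell'}\setminus\mathcal S^v)$ is at most $2e^{-k^2}T$. Markov's inequality and (10) finish this case.

*Concentrated queries.* Otherwise, let $V^*$ be a mode of $\nu_t$. Put $q_i=(1-|t_i|)/2$ and $\rho_i=q_i/(1-q_i)\le1$. Flipping coordinate $i$ away from $V^*$ multiplies the probability by $\rho_i$. From $\prod_i(1-q_i)>16^{-\Gamma}$ we obtain $\sum_iq_i\le3\Gamma$. Hence $\sum_i\rho_i\le6\Gamma$ and $\|V^*-t\|_1\le6\Gamma$.

Let $r=2\Gamma$, and let $\theta$ be $\nu_t(V^*)$ times the product of the $r$ largest $\rho_i$. At least $2^r$ points have probability at least $\theta$, and $2^re^{-\Gamma}\ge n^3$. Thus $s^*\ge\theta$. Points at Hamming distance at least $r$ from $V^*$ have probability at most $\theta$, so they are not heavy.

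Call a point *far* if its distance from $V^*$ is at least $r+k^{21}$. By (10), the total probability of far points is at most
$$\theta\,n^r\sum_{j\ge k^{21}}\frac{(6\Gamma)^j}{j!}\le e^{-k^2}\theta\le e^{-k^2}T .$$

Every other point has $\|V-t\|_1\le1/(2\beta)$ and $\|V\|_2\ge\|t\|_2$. By (7), it satisfies the hypothesis of Lemma 7 with $V$ in place of $t$. Since $\nu_V$ is a point mass, $f'(V)\le e^{-k^2}f(V)$.

Consequently, $S_{\ell'}\setminus\mathcal S^v$ contains a heavy point with probability at most $e^{-k^2}n^3$. Its points that are neither heavy nor far have expected $\nu_t$-mass at most $e^{-k^2}T$. Markov's inequality and (10) complete the proof. $\square$

### 5.3 The Oracle and the Correlation Argument

We now define an oracle for every family $S\subseteq\{\pm1\}^n$. It first replaces the query with a rational one, using a fixed rule that changes each monomial by a relative amount of at most $\tau/4$. For the resulting query $(x,y)$,
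$$K_S(|x|,|y|)=C\,\nu_t(S),$$
where $C\ge0$ and $t$ depend only on the query. If this value is zero, the answer is zero.

Otherwise, the oracle rounds down both $\log K_S(|x|,|y|)$ and the ratio $K_S(x,y)/K_S(|x|,|y|)$, using uniformly shifted grids of spacing $\tau/4$. It returns the exponential of the first number times the second. This answer satisfies (1). The shifts are independent for different rational queries and are the same for all families.

**Lemma 9.** *Let the families $S'\subseteq S$ and the input be independent of the shifts. Run the algorithm on both families with the same randomness. Let $t_1,t_2,\dots$ describe the distinct queries with $C>0$ in one specified run, and put $u_j=\nu_{t_j}(S\setminus S')/\nu_{t_j}(S)$, with $0/0=0$. Then the runs differ with probability at most*
$$\mathbb E\sum_j\min(1,16u_j/\tau).$$

*Proof.* The first differing answer occurs at a query common to both runs. The shifts of a new query are independent of everything that determined it. If $u_j\le1/2$, passing from $S$ to $S'$ changes the logarithm and the ratio by at most $2u_j$ each. A shifted grid separates two numbers at that distance with probability at most $8u_j/\tau$. If $u_j>1/2$, the corresponding term equals $1$. $\square$

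*Proof of Theorem 3.* Let $F_v$ be the output on input $x_v$ with the oracle for $\mathcal S^v$, normalized to unit length. A zero output is left as zero.

Lemma 8 applies to each query of this run. By Lemma 9, the run therefore agrees with the run for $\mathcal S$ except with negligible probability. Accuracy for $\mathcal S$ then gives, for each pair of nodes,
$$\Pr\big[|\langle F_u,F_v\rangle-\langle\psi_u,\psi_v\rangle|>3\varepsilon\big]\le4\varepsilon .$$
Together with Lemma 6, this yields
$$\mathbb E\Big\|F_v-\tfrac12\sum_{u\text{ child of }v}F_u\Big\|^2=O(\varepsilon),\qquad\mathbb E\langle F_\ell,F_{\ell'}\rangle=\mathbf 1\{\ell=\ell'\}+O(\sqrt\varepsilon).\tag{11}$$
Once $\varepsilon_0$ is small enough in terms of $c_0$, the implied constants do not depend on $c_0$.

Let $\mathcal G$ be generated by the internal names, $S_0$, the shifts, and the algorithm's randomness. For a twin pair of leaves $b=\{\ell,\ell'\}$, call its increment and the sets $S_\ell,S_{\ell'}$ its *data*. Given $\mathcal G$, different pairs have independent data, and $F_v$ depends only on the data below $v$. Put
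$$Y_b=F_\ell+F_{\ell'},\qquad U_b=Y_b-\mathbb E[Y_b\mid\mathcal G].$$
Then $\|U_b\|\le4$ and $\mathbb E\|U_b\|^2\le4$. If $b'$ is the other pair with the same parent, $Y_b$ and $Y_{b'}$ are conditionally independent and identically distributed. So (11) gives
$$\mathbb E\langle Y_b,U_b\rangle=\mathbb E\|Y_b\|^2-\mathbb E\langle Y_b,Y_{b'}\rangle=2-O(\sqrt\varepsilon).$$

For $v$ of height $h\ge1$, define
$$U_v=2^{-h}\sum_{b\text{ below }v}U_b,\qquad C_h=\mathbb E\langle F_v,U_v\rangle .$$
By symmetry, $C_h$ depends only on $h$. The sum has $4^h/2$ terms, which are orthogonal in expectation. Hence $\mathbb E\|U_v\|^2\le2$.

By (11) and Cauchy–Schwarz, replacing $F_v$ with half the sum over its children changes $C_h$ by $O(\sqrt\varepsilon)$. This is the step that fails for an indefinite inner product. Cross terms between different pairs, or between different subtrees, vanish by conditional independence. Therefore
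$$C_1\ge1-O(\sqrt\varepsilon),\qquad C_h\ge C_{h-1}-O(\sqrt\varepsilon)\quad(h\ge2).$$
For small enough $c_0$, it follows that $C_k\ge1/2$.

We now bound $C_k$ from above. Let $\mathcal S^{-b}=S_0\cup\bigcup_{\ell\notin b}S_\ell$, and let $F^{-b}$ be the normalized output at the root for this family. Given $\mathcal G$, it is independent of the data of $b$, so $\mathbb E\langle F^{-b},U_b\rangle=0$. Thus
$$C_k=2^{-k}\sum_b\mathbb E\langle F_{\rm root}-F^{-b},U_b\rangle\le8\cdot2^{-k}\sum_b\Pr[F_{\rm root}\ne F^{-b}].$$

Apply Lemma 9 for each $b$, always using the queries of the run for $\mathcal S$. The sets $\mathcal S\setminus\mathcal S^{-b}$ are disjoint, so for each query their relative masses sum to at most $1$. The last sum is therefore at most $16N/\tau$. Combining the two bounds on $C_k$ gives $N/\tau\ge2^{k-8}$. $\square$

## 6 Relationship to Factorization Machines and Approximate Counting

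Kernel machines with an itemset kernel have the form
$$f(x)=\sum_{s=1}^r\lambda_sK(p_s,x).$$
So do the interaction term of a factorization machine (Rendle 2010) and the all-subsets model (Blondel et al. 2016). Let $Z$ be the map of Theorem 2, and put $w=\sum_s\lambda_sJZ(p_s)$. For fixed $f$ and $x$, a union bound gives
$$|\langle w,Z(x)\rangle-f(x)|\le\varepsilon\sqrt{K(x,x)}\sum_s|\lambda_s|\sqrt{K(p_s,p_s)}$$
with probability at least $1-r\delta$. The signs in $J$ are absorbed into the weight vector. An ordinary linear model can therefore approximate these predictors without paying the cost in Theorem 3.

Because our maps only query the diagonal, they also apply when exact evaluation is #P-hard.

**Corollary 1.** *Let $\mathcal S$ be the family of perfect matchings of a bipartite graph, or the family of bases of a matroid given by an independence oracle. For rational inputs, Theorems 1 and 2 hold without a kernel oracle, with an additional time factor polynomial in the input length and $\log(1/\delta)$.*

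*Proof.* Here $K(z,z)$ is the permanent of a nonnegative matrix or a nonnegatively weighted count of bases. Both have fully polynomial randomized approximation schemes (Jerrum, Sinclair, and Vigoda 2004; Anari et al. 2019). Run the scheme with private randomness and failure probability $\delta/N$ per query, reusing the answers to repeated queries. Except with probability $\delta$, a run coincides with a run on a $\tau$-oracle that is independent of the shared randomness. Rescaling $\delta$ completes the proof. $\square$

## 7 Conclusion

We showed that approximate evaluations of any itemset kernel yield a feature map of JL dimension, in quasi-polynomial time for fixed error. When the order is a sufficiently large polynomial in $1/\varepsilon$, we determined the cost of such black-box maps up to logarithmic factors in the exponent. In that range, an indefinite inner product reduces the cost from $\exp(\tilde\Theta(\varepsilon^{-1/2}))$ to quasi-polynomial.

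These are complexity results, and we make no claim about practical speed. Two questions remain open: whether the dependence on $m$ can be made polynomial for fixed $\varepsilon$, and whether exact evaluations allow a map that is polynomial in both $d$ and $1/\varepsilon$.

## References

Achlioptas, D. 2003. Database-friendly random projections: Johnson-Lindenstrauss with binary coins. *Journal of Computer and System Sciences* 66(4).

Ahle, T. D.; Kapralov, M.; Knudsen, J. B. T.; Pagh, R.; Velingker, A.; Woodruff, D. P.; and Zandieh, A. 2020. Oblivious sketching of high-degree polynomial kernels. In *SODA*.

Anari, N.; Liu, K.; Oveis Gharan, S.; and Vinzant, C. 2019. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. In *STOC*.

Atarashi, K.; Maji, S.; and Oyama, S. 2019. Random feature maps for the itemset kernel. In *AAAI*.

Balcan, M.-F.; Blum, A.; and Vempala, S. 2006. Kernels as features: On kernels, margins, and low-dimensional mappings. *Machine Learning* 65(1).

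Barak, B.; Hardt, M.; Haviv, I.; Rao, A.; Regev, O.; and Steurer, D. 2008. Rounding parallel repetitions of unique games. In *FOCS*.

Bessa, A.; Daliri, M.; Freire, J.; Musco, C.; Musco, C.; Santos, A.; and Zhang, H. 2023. Weighted minwise hashing beats linear sketching for inner product estimation. In *PODS*.

Blondel, M.; Fujino, A.; Ueda, N.; and Ishihata, M. 2016. Higher-order factorization machines. In *NIPS*.

Daliri, M.; Freire, J.; Musco, C.; Santos, A.; and Zhang, H. 2024. Sampling methods for inner product sketching. *PVLDB*. arXiv:2309.16157.

Impagliazzo, R.; Lei, R.; Pitassi, T.; and Sorrell, J. 2022. Reproducibility in learning. In *STOC*.

Jerrum, M.; Sinclair, A.; and Vigoda, E. 2004. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM* 51(4).

Jerrum, M.; Valiant, L.; and Vazirani, V. 1986. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science* 43.

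Kar, P., and Karnick, H. 2012. Random feature maps for dot product kernels. In *AISTATS*.

Kindler, G.; O'Donnell, R.; Rao, A.; and Wigderson, A. 2008. Spherical cubes and rounding in high dimensions. In *FOCS*.

Li, C. T., and El Gamal, A. 2018. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory* 64(11).

Meyer, R. A.; Swartworth, W.; and Woodruff, D. P. 2025. Understanding the Kronecker matrix-vector complexity of linear algebra. arXiv:2502.08029.

Ong, C. S.; Mary, X.; Canu, S.; and Smola, A. J. 2004. Learning with non-positive kernels. In *ICML*.

Pham, N., and Pagh, R. 2013. Fast and scalable polynomial kernels via explicit feature maps. In *KDD*.

Rahimi, A., and Recht, B. 2008. Random features for large-scale kernel machines. In *NIPS*.

Raz, R. 2011. A counterexample to strong parallel repetition. *SIAM Journal on Computing* 40(3).

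Rendle, S. 2010. Factorization machines. In *ICDM*.
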